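# Why Does Masked Diffusion Repair Terminate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that masked diffusion with the repair mask of partial rejection sampling (PRS) reaches feasibility in logarithmically many expected rounds, provided that a weighted sum over induced paths is small. We give a half-page, self-contained proof with the same constants. We join each satisfied constraint in the repair set to its earliest selected neighbor. The resulting paths are automatically induced, which removes the induction on the batches of the selection rule and extends the theorem to every selection order. We also shorten the proof of the companion theorem on exact sampling.

## 1 Introduction

A generated sample that breaks a few hard constraints can often be repaired by redrawing a small part of it. For independent variables, this idea underlies the algorithmic Lovász local lemma (Moser & Tardos, 2010) and partial rejection sampling (Guo et al., 2019). Anonymous (2026) lets a masked diffusion model supply the new values. The main theorem of that paper, its Theorem 3.1, bounds the expected number of repair rounds under a condition on the induced paths of the dependency graph. How much must one know about the algorithm to prove it?

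A proof has two tasks. The first is to reach every selected constraint from a violated one along an *induced* path. The existing argument, adapted from Guo et al. (2019), follows the breadth-first execution of the selection rule. It records the included, excluded, and candidate sets of each batch, assigns depths, shows that no edge skips a depth, and inducts. The second task is to turn contraction in one round into a bound on the whole run.

For the first task, the order of selection contains all the information needed. If each constraint on a path is preceded by its earliest selected neighbor, a chord would supply a still earlier neighbor. For the second, we add up the fractions of repair weight removed in successive rounds.

**Contributions.**

- We prove the termination theorem at full strength, with no auxiliary lemma or imported result. The whole proof is Appendix A.
- The same proof covers repair sets grown in any order and stopped at any point.
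- We reprove the exact sampling theorem of Anonymous (2026) from one invariant: the sampler's density with respect to the data depends only on which constraints are violated.

## 2 Background

### 2.1 Masked diffusion models

Let $\Omega=\prod_{v=1}^n\Sigma_v$ be a finite set of assignments. A masked diffusion model (Sahoo et al., 2024) fills a masked set $B\subseteq[n]$ given the retained values $z=x_{B^c}$. Whether it fills them in parallel or in sequence, it defines a distribution $K_B(z,\cdot)$ on the new values. For termination, we use only that the values outside $B$ stay the same.

### 2.2 Partial rejection sampling

Constraint $i\in[m]$ is violated on a set $A_i\subseteq\Omega$ determined by the variables in its scope $V_i\subseteq[n]$. Put
$$\mathrm{Bad}(x)=\{i: x\in A_i\},\qquad \mathcal F=\{x:\mathrm{Bad}(x)=\varnothing\},\qquad V(S)=\bigcup_{i\in S}V_i .$$
Distinct constraints are *neighbors* if their scopes meet. We write $\Gamma(S)$ for the constraints outside $S$ with a neighbor in $S$, and $\Gamma^+(S)=S\cup\Gamma(S)$.

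**Repair sets.** Given $x$, start from $R=\mathrm{Bad}(x)$. A constraint $j\in\Gamma(R)$ may be added to $R$ if it passes the following test:
$$\text{some } y\in A_j \text{ agrees with } x \text{ on } V_j\cap V(R). \tag{1}$$
We call any set obtained by a sequence of such additions a *repair set for $x$*. It is empty exactly when $x\in\mathcal F$.

The PRS rule produces one particular repair set, $\mathrm{Res}(x)$. It lists the untested members of $\Gamma(R)$ as a batch and tests them in a fixed order against the current $R$, adding each one that passes. It repeats this until every member of $\Gamma(R)$ has been tested and has failed.

**Path events.** For neighbors $i,j$, let
$$U_{ij}=\{x:\text{some } y\in A_j \text{ agrees with } x \text{ on } V_i\cap V_j\}.$$
A path $P=(i_0,\dots,i_k)$ of distinct constraints is *induced* if it has no *chord*, that is, no two nonconsecutive vertices are neighbors. Let $\mathcal I_i$ be the set of induced paths starting at $i$, including the path $(i)$. Define
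$$\mathrm{end}(P)=i_k,\qquad D_P=A_{i_0}\cap\bigcap_{q=1}^kU_{i_{q-1}i_q}.$$

## 3 Graph search meets PRS

A *repair process* is any random sequence $(X_t,R_t)_{t\ge0}$ in which $R_t$ is a repair set for $X_t$, and $X_{t+1}$ agrees with $X_t$ outside $V(R_t)$. Its number of rounds is $\tau=\inf\{t:R_t=\varnothing\}$. Nothing changes once the repair set is empty, so $\{\tau>t\}=\{R_t\ne\varnothing\}$.

### 3.1 The termination certificate

Fix weights $w_i>0$, and write $W(S)=\sum_{i\in S}w_i$ and $w_{\min}=\min_iw_i$. Set $L(0)=0$ and $L(s)=1+\log(s/w_{\min})$ for $s\ge w_{\min}$.

**Theorem 3.1 (Termination for every selection order).** *Consider a repair process and a constant $0<\kappa<1$. For every $t$ and every nonempty $S$ with $\mathbb P(R_t=S)>0$, suppose there are bounds $\beta_{t,S}(P)\ge\mathbb P(X_{t+1}\in D_P\mid R_t=S)$ such that*
$$\sum_{i\in\Gamma^+(S)}\ \sum_{P\in\mathcal I_i}\beta_{t,S}(P)\,w_{\mathrm{end}(P)}\le\kappa W(S). \tag{2}$$
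*Then almost surely $\tau<\infty$ and $X_\tau\in\mathcal F$. Moreover,*
$$\mathbb E\tau\le\frac{\mathbb E L(W(R_0))}{1-\kappa},\qquad \mathbb E\sum_{t<\tau}W(R_t)\le\frac{\mathbb E W(R_0)}{1-\kappa}. \tag{3}$$

Following earliest neighbors charges each member of $R_{t+1}$ to a path counted in (2). A round therefore removes, on average, at least a fraction $1-\kappa$ of the current weight. On every run, the fractions removed add up to at most $L(W(R_0))$. Appendix A gives the complete proof.

### 3.2 Recovery of the masked diffusion theorem

Draw $X_0$ from any distribution, take $R_t=\mathrm{Res}(X_t)$, and fill $B=V(R_t)$ from $K_B$, by parallel or joint resampling. This is a repair process, and our hypothesis becomes conditions (7) and (8) of Anonymous (2026). We thus obtain Theorem 3.1 of that paper, together with its Theorem A.3 and Corollary A.6.

Other selection orders can give different repair sets. Take six bits, all zero, and the bad events
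$$A_1=\{x_1=x_2=0\},\qquad A_2=\{x_1=x_3=0,\ x_5=1\},$$
$$A_3=\{x_2=0,\ x_4=1\},\qquad A_4=\{x_3=x_4=0,\ x_6=1\}.$$
The batch rule selects all four constraints, whatever its fixed order. Testing $2$, then $4$, then $3$ selects only $\{1,2,4\}$. Theorem 3.1 covers both rules, provided that (2) holds for the process actually run.

## 4 Exact sampling from one invariant

Let $p$ be a distribution on $\Omega$ with $p(\mathcal F)>0$. The *uncorrected sampler* starts from $p$. At an assignment with $S=\mathrm{Res}(x)\neq\varnothing$, it writes $x=(u,z)$, where $u=x_{V(S)}$, and redraws $u$ from $p(\cdot\mid z)$.

The *corrected sampler* of Anonymous (2026) uses fixed functions $h_S$ with $0\le h_S(u)\le p(u\mid z)$ for every $z$ of positive probability. It performs each repair with probability $h_S(u)/p(u\mid z)$, and otherwise restarts from a fresh draw from $p$. An *attempt* runs from a fresh draw to the first rejection or feasible assignment. Let $N$ count attempts, and let $T$ count evaluations of $\mathrm{Res}$, including the last.

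**Theorem 4.1 (Exact sampling with restarts; Anonymous, 2026).** *Suppose that the uncorrected sampler has $\mathbb E\tau\le\ell<\infty$, and that every repair the corrected sampler can reach is accepted with probability at least $\alpha\in(0,1]$. Then the corrected sampler stops almost surely, its output has distribution $p(\cdot\mid\mathcal F)$, and*
$$\mathbb EN\le\alpha^{-\ell},\qquad \mathbb ET\le(\ell+1)\alpha^{-\ell}.$$

The probability that an attempt is at $y$ after $t$ repairs equals $p(y)$ times a function of $\mathrm{Bad}(y)$. That function is constant on $\mathcal F$, so the output is exact. This avoids storing the previous repair set and factorizing the selection event for pairs of repair sets, as in Lemma D.2 and Theorem D.7 of Anonymous (2026). The proof is in Appendix B.

**Limitations.** Our argument does not make (2) easier to verify for a trained model. The freedom in choosing repair sets concerns termination only, and Theorem 4.1 uses the full PRS rule.

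## 5 Conclusion

The termination certificate rests on three facts: every violated constraint is selected, every other selected constraint passed a test against an earlier neighbor, and unmasked values are kept. The batches of PRS play no role. It would be useful to know whether another selection order can make the certificate hold for more models.

## AI use statement

An AI system wrote this note, including its proofs. The proofs have not been formally verified.

## References

Anonymous. How good are masked discrete diffusion models at constrained sampling? Submission to ICLR 2027, 2026.

Jesse Beisegel, Carolin Denkert, Ekkehard Köhler, Matjaž Krnc, Nevena Pivač, Robert Scheffler, and Martin Strehler. Recognizing graph search trees, 2018. arXiv:1811.09249.

Benjamin Doerr, Daniel Johannsen, and Carola Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

Weiming Feng, Heng Guo, and Yitong Yin. Perfect sampling from spatial mixing. *Random Structures & Algorithms*, 61(4):678–709, 2022.

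Heng Guo, Mark Jerrum, and Jingcheng Liu. Uniform sampling through the Lovász Local Lemma. *Journal of the ACM*, 66(3):18:1–18:31, 2019.

Mark Jerrum. Fundamentals of partial rejection sampling. *Probability Surveys*, 21:171–199, 2024.

Johannes Lengler. Drift analysis, 2018. arXiv:1712.00964.

Robin A. Moser and Gábor Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 57(2):11:1–11:15, 2010.

Subham Sekhar Sahoo, Marianne Arriola, Yair Schiff, Aaron Gokaslan, Edgar Marroquin, Justin T. Chiu, Alexander Rush, and Volodymyr Kuleshov. Simple and effective masked diffusion language models. In *Advances in Neural Information Processing Systems*, volume 37, 2024.

## A Proof of the termination theorem

*Proof of Theorem 3.1.* Write $W_t=W(R_t)$.

**One round.** List $R_{t+1}$ in order of selection, with the violated constraints first. Start at any $j\in R_{t+1}$. As long as the current constraint $b$ is satisfied by $X_{t+1}$, move to its earliest neighbor $a$ in the list. When $b$ was added, it had a neighbor in the set $R$ selected so far, so $a\in R$. Hence $a$ precedes $b$, and test (1) gives $X_{t+1}\in U_{ab}$.

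The walk therefore stops at a violated constraint $i$. Reversed, it is a path $P$ from $i$ to $j$ with $X_{t+1}\in D_P$. This path is induced, since a chord would give its later end a neighbor earlier than the earliest one. Also $i\in\Gamma^+(R_t)$, since any constraint outside this set was satisfied by $X_t$ and kept its values. Summing over $j$,
$$W_{t+1}\le\sum_{i\in\Gamma^+(R_t)}\ \sum_{P\in\mathcal I_i}\mathbf 1\{X_{t+1}\in D_P\}\,w_{\mathrm{end}(P)},$$
and so (2) gives
$$\mathbb E[W_{t+1}\mid R_t]\le\kappa W_t. \tag{4}$$

**The whole run.** Let $\rho_t=1-W_{t+1}/W_t$ if $R_t\ne\varnothing$, and $\rho_t=0$ otherwise. By (4), $\mathbb E\rho_t\ge(1-\kappa)\,\mathbb P(\tau>t)$. Fix $M\ge1$ and put $k=\min(\tau,M)$. If $k\ge1$, use $\rho_{k-1}\le1$, and apply $1-r\le\log(1/r)$, valid for all $r>0$, to the earlier terms:
$$\sum_{t<M}\rho_t\le1+\sum_{t<k-1}\log\frac{W_t}{W_{t+1}}=1+\log\frac{W_0}{W_{k-1}}\le L(W_0). \tag{5}$$
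If $k=0$, the two ends of (5) are both zero. Taking expectations,
$$(1-\kappa)\sum_{t<M}\mathbb P(\tau>t)\le\mathbb EL(W_0).$$
Letting $M\to\infty$ proves the first bound in (3). In particular, $\tau<\infty$ almost surely, and $R_\tau=\varnothing$ means that $X_\tau\in\mathcal F$. For the second bound, (4) gives $\mathbb EW_t\le\kappa^t\,\mathbb EW_0$, which we sum over $t$. ∎

## B Proof of the exact sampling theorem

For an assignment $u$ to $V(S)$, let $y[u]$ denote $y$ with its values on $V(S)$ replaced by $u$.

**Lemma B.1 (Undoing a repair).** *If $\mathrm{Bad}(y)=\mathrm{Bad}(y')$ and $\mathrm{Res}(y[u])=S$, then $\mathrm{Bad}(y'[u])=\mathrm{Bad}(y[u])$ and $\mathrm{Res}(y'[u])=S$.*

*Proof.* A constraint in $S$ reads only $u$. A constraint in $\Gamma(S)$ failed test (1) against a subset of $S$, so every assignment extending $u$ satisfies it. Any other constraint is unaffected by writing $u$, and has the same status under $y$ and $y'$. Thus the two violated sets agree. The PRS rule starts from this set, and its tests on $y[u]$ read only $u$. It therefore runs identically on $y'[u]$. ∎

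*Proof of Theorem 4.1.* **Exactness.** Let $\mu_t(y)$ be the probability that an attempt performs at least $t$ repairs and is at $y$ after the first $t$. We show by induction that $\mu_t(y)=p(y)g_t(y)$, where $g_t(y)$ depends only on $\mathrm{Bad}(y)$. For $t=0$, take $g_0=1$.

An assignment that can be repaired into $y$ has the form $y[u]$ for a unique pair $(S,u)$ with $\mathrm{Res}(y[u])=S\ne\varnothing$. Writing $z=y_{V(S)^c}$, we have
$$p(y[u])\cdot\frac{h_S(u)}{p(u\mid z)}\cdot p(y_{V(S)}\mid z)=h_S(u)\,p(y). \tag{6}$$
If $p(y[u])=0$, then $\mu_t(y[u])=0$ and we read the left side as zero. The right side then vanishes too, because either $p(y)=0$ or $h_S(u)\le p(u\mid z)=0$. Multiplying (6) by $g_t(y[u])$ and summing gives
$$\mu_{t+1}(y)=p(y)\sum_{(S,u):\ \mathrm{Res}(y[u])=S\ne\varnothing}h_S(u)\,g_t(y[u]).$$
By Lemma B.1, both the range and the terms of this sum depend on $y$ only through $\mathrm{Bad}(y)$. This completes the induction. An attempt returns $y\in\mathcal F$ with probability $\sum_t\mu_t(y)$, which is therefore a constant multiple of $p(y)$.

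**Overhead.** Generate an attempt by running the uncorrected sampler to completion, and then tossing the acceptance coins along that run until one fails. Since $\alpha>0$, each state of the run is in turn reachable by the corrected sampler, so each coin succeeds with probability at least $\alpha$. By Jensen's inequality, the attempt succeeds with probability $q\ge\mathbb E\alpha^\tau\ge\alpha^\ell$. It evaluates $\mathrm{Res}$ at most $\tau+1$ times.

Attempts are independent and identically distributed. The $j$th is needed with probability $(1-q)^{j-1}$, independently of its own outcome. Summing over $j$ gives $\mathbb EN=1/q$ and $\mathbb ET\le(\ell+1)/q$. Thus some attempt succeeds almost surely, and the output distribution is proportional to $p$ on $\mathcal F$. ∎

## C Further related work

**Paths and search trees.** The selection rule and the use of induced paths are due to Guo et al. (2019). The certificate (2), its form for adaptive resampling, and the union bound giving (4) are from Anonymous (2026), whose proof is the only earlier one we know. Joining each vertex to its earliest neighbor is a standard graph search construction, called the *first-in tree* by Beisegel et al. (2018). Our contribution is to use it in place of the batch sets, addition depths, and induction of Appendix A.1 in Anonymous (2026).

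**Drift.** The passage from (4) to the round bound is the multiplicative drift theorem of Doerr et al. (2012); see also Lengler (2018). Anonymous (2026) first proves almost-sure termination by geometric decay, and then proves a drift inequality for $L(W_t)$. Inequality (5) is that logarithmic argument rearranged along a single run, and it gives both conclusions at once. We claim no new drift theorem.

**Exact sampling.** The cancellation (6) is the one used by Anonymous (2026) and by the Bayes filter of Feng et al. (2022). Lemma B.1 adapts the PRS technique of exchanging one final assignment for another while keeping the history (Guo et al., 2019; Jerrum, 2024). Its last step is the argument of Lemma D.1 in Anonymous (2026), and our overhead calculation follows Corollary D.10 there.
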